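# The order of semidefinite constraints for the min-cut and vertex separator problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The min-cut problem asks for a partition of the $n$ vertices of a weighted graph into parts of given sizes $m_1,m_2,m_3$, with least weight between the first two. Rendl and Sotirov showed that the Wolkowicz–Zhao semidefinite bound, defined by a matrix of order $3n+1$, can be computed with a matrix of order $2n+1$, or $2n-1$ after projection. We determine, up to an additive constant, how far the order can be lowered. For all part sizes, the same bound is obtained from $n-2$ semidefinite blocks of order $n+2$, or from two blocks of order at most $\lceil 3n/2\rceil$. Conversely, suppose that a semidefinite program gives this bound for all nonnegative weights, which enter only its objective and do so linearly. Then it has a block of order at least $n-5$, however many blocks and variables it uses.

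For $n\ge5$ we also show that $t\geq3$ blocks of order $n$ lose at most $9n/(t^2\min_i m_i)$ times the distance between the bound and the average cut. For $k$ parts we lower the order from $(k-1)(n-1)+1$ to $\lfloor k/2\rfloor n+\lceil k/2\rceil$. The relaxation with all nonnegativity constraints is treated only for three parts with $m_1=m_2$.

**Keywords** vertex separator · minimum cut · semidefinite programming · matrix completion · semidefinite extension degree

## 1 Introduction

A vertex separator of a graph is a set of vertices whose deletion leaves two sets with no edge between them. Small balanced separators are the basis of many divide-and-conquer methods, and they are hard to find. One therefore looks for certificates that no separator of a given size exists.

Such certificates come from a partition problem. Let $A=(a_{ij})$ be a *weight matrix*, that is, a symmetric nonnegative matrix of order $n$ with zero diagonal. Let $m=(m_1,m_2,m_3)^{\mathrm T}$ consist of positive integers with sum $n$. The min-cut problem is

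$$(\mathrm{MC})\qquad \min\Big\{\sum_{i\in S_1,\,j\in S_2}a_{ij}:\ (S_1,S_2,S_3)\text{ partitions }\{1,\dots,n\},\ |S_a|=m_a\Big\}.$$

Any positive lower bound for (MC) excludes a separator with these sizes.

The standard semidefinite bound is due to Wolkowicz and Zhao [17] and uses a matrix of order $3n+1$. Rendl and Sotirov [13] proved that their relaxation $SDP_1$, of order $2n+1$, has the same value, and that projection brings the order down to $2n-1$. The purpose of this paper is to find the least order that suffices when several semidefinite constraints, called *blocks*, are allowed. For formulations whose feasible region is independent of $A$, we show that it lies between $n-5$ and $n+2$ for every $m$.

Section 2 recalls the known reductions. In section 3 we give exact formulations with $t$ blocks of order at most $n+1+\lceil (n-2)/t\rceil$, and we extend the approach to $k$ parts. Section 4 shows that a few blocks of order $n$ approximate the bound. The limits of all such reductions are stated in section 5. Section 6 treats $m_1=m_2$, and section 7 concludes. The proof of the lower bounds is given in section 8.

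**Example 1** The running example of [13] has $n=93$ and $m=(44,43,6)^{\mathrm T}$. There the order drops from 280 to 185. We obtain the same bound from two blocks of order at most 140, or from 91 blocks of order 95. No formulation for this $m$ has all its blocks of order below 88.

**Notation.** We write $\mathcal S_n$ for the symmetric matrices of order $n$, $\mathcal S_n^+$ for the positive semidefinite ones, and $\langle\cdot,\cdot\rangle$ for the trace inner product. The all-ones vector and matrix are $e$ and $J$, and $\Pi=I-J/n$. Inner products of Gram vectors are written $u\cdot w$. We put $p_a=m_a/n$ and $m_{\min}=\min_a m_a$.

## 2 Overview of order reductions for (MC)

### 2.1 Relaxations with one block

Consider $k$ parts of sizes $m_1,\dots,m_k$, and let $B\in\mathcal S_k$ give the cost of an edge between two parts. In terms of Gram vectors, the Wolkowicz–Zhao relaxation is

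$$\begin{aligned}\min\ &\tfrac12\sum_{a,b}B_{a,b}\sum_{i,j}a_{ij}\,u_i^a\cdot u_j^b\\ \text{s.t. }&\|v\|=1,\quad \|u_i^a\|^2=u_i^a\cdot v,\quad u_i^a\cdot u_i^b=0\ (a\ne b),\quad \sum_i u_i^a=m_av .\end{aligned}\tag{1}$$

The last condition is usually written as $\operatorname{tr}Y_{aa}=m_a$ and $\langle J,Y_{ab}\rangle=m_am_b$, where $Y_{ab}=(u_i^a\cdot u_j^b)$. Expanding $\|\sum_iu_i^a-m_av\|^2$ shows that the two forms agree.

**Theorem 1 ([13] for $k=3$, [14] in general)** *Every solution of (1) satisfies $u_i^k=v-\sum_{a<k}u_i^a$. Conversely, this formula extends any vectors satisfying the constraints with $a,b<k$ to a solution of (1).*

Eliminating one vertex through the sum conditions leaves a matrix of order $(k-1)(n-1)+1$. This is the order used in [11, 12, 14, 17]. For bisection, the reduction to order $n$ is due to Sotirov [15].

For (MC) we write $u_i=u_i^1$ and $w_i=u_i^2$. The constraints become

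$$\|v\|=1,\quad\|u_i\|^2=u_i\cdot v,\quad \|w_i\|^2=w_i\cdot v,\quad u_i\cdot w_i=0,\quad \sum_iu_i=m_1v,\quad\sum_iw_i=m_2v. \tag{2}$$

They imply

$$u_i\cdot v\ge0,\qquad w_i\cdot v\ge 0,\qquad 1-u_i\cdot v-w_i\cdot v=\|v-u_i-w_i\|^2\ge0. \tag{3}$$

We partition the Gram matrix of $u_1,\dots,u_n,w_1,\dots,w_n,v$ as

$$Z=\begin{pmatrix}Y_1&Y_{12}&y_1\\ Y_{12}^{\mathrm T}&Y_2&y_2\\ y_1^{\mathrm T}&y_2^{\mathrm T}&1\end{pmatrix},\qquad\text{and put } C=\tfrac12(Y_{12}+Y_{12}^{\mathrm T}).$$

The relaxation $SDP_1$ minimizes $\langle A,C\rangle$ subject to (2). We denote its value by $\mathrm{OPT}_1$. The relaxation $SDP_2$ of [13] adds $(Y_{12})_{i,j}\ge0$ whenever $a_{ij}>0$. Requiring all inner products in (1) to be nonnegative gives the doubly nonnegative relaxation $DNN$. It also reduces to order $2n+1$, see [13, Theorem 13].

### 2.2 Relaxations with several blocks

Splitting a semidefinite constraint by matrix completion is a standard technique [6]. We need the following case of the theorem of Grone et al.

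**Theorem 2 ([9])** *Let $W_1,\dots,W_t$ be finite sets such that the sets containing any given index are consecutive. A symmetric matrix specified on $\bigcup_l W_l\times W_l$ has a positive semidefinite completion if and only if each of its $t$ specified principal submatrices is positive semidefinite.*

The cardinality constraints involve every entry of $Z$, so Theorem 2 does not apply directly. Tang and Toh [16] handle dense constraints of low rank by introducing partial sums, and we borrow this device. Their results are expressed through the treewidth of the remaining sparsity pattern. For $SDP_1$ that pattern is bipartite apart from $v$, even if the graph is complete. Once this is noticed, an order of $n+O(1)$ can also be derived from [16]. Our direct construction gives $n+2$ and an explicit dependence on the number of blocks.

Lower bounds rest on the cone factorizations of Gouveia, Parrilo and Thomas [7]. Fawzi [4] for $d=3$, and Averkov [1] in general, proved that $\mathcal S_d^+$ cannot be represented by blocks of order less than $d$. This does not settle our question, since a formulation of $SDP_1$ has to reproduce only the optimal values, not the matrix $Z$.

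## 3 The new formulations

### 3.1 Three parts

Fix $1\le t\le n-2$. Choose integers $1=j_0<j_1<\dots<j_t=n-1$ with $j_l-j_{l-1}\le\lceil(n-2)/t\rceil$, and let $I_l=\{j_{l-1},\dots,j_l\}$.

Our variables are $Y_1$, $Y_{12}$, $y_2$, and the principal submatrices $T_{I_l}$ of a partial symmetric matrix $T$ of order $n-1$. We put $y_1=\operatorname{diag}(Y_1)$. Let $G$ be the matrix whose $j$th column is the sum of the first $j$ columns of $Y_{12}$. Consider

$$\begin{aligned}(F_t)\quad\min\ &\langle A,Y_{12}\rangle\\
\text{s.t. }&e^{\mathrm T}y_1=m_1,\quad Y_1e=m_1y_1,\quad \operatorname{diag}(Y_{12})=0,\\
&Y_{12}e=m_2y_1,\quad Y_{12}^{\mathrm T}e=m_1y_2,\\
&T_{1,1}=(y_2)_1,\quad T_{n-1,n-1}=m_2^2-(2m_2-1)(y_2)_n,\\
&T_{j-1,j-1}-2T_{j-1,j}+T_{j,j}=(y_2)_j,\qquad j=2,\dots,n-1,\\
&\begin{pmatrix}Y_1&G_{:,I_l}\\ G_{:,I_l}^{\mathrm T}&T_{I_l}\end{pmatrix}\succeq0,\qquad l=1,\dots,t.\end{aligned}$$

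**Theorem 3** *A triple $(Y_1,Y_{12},y_2)$ extends to a feasible point of $(F_t)$ if and only if it extends to a feasible point of $SDP_1$. Hence the Wolkowicz–Zhao bound for (MC) is the value of a program with $t$ blocks of order at most*

$$n+1+\lceil (n-2)/t\rceil .$$

*This program has a feasible point at which all blocks are positive definite.*

*Proof* Given a solution of (2), put $z_j=w_1+\dots+w_j$ and $T_{i,j}=z_i\cdot z_j$. The blocks of $(F_t)$ are then Gram matrices. The equations follow from (2), using $z_{n-1}=m_2v-w_n$.

Conversely, take a feasible point of $(F_t)$. Theorem 2 provides vectors $u_1,\dots,u_n,z_1,\dots,z_{n-1}$ that realize all its blocks. Define

$$v=\frac1{m_1}\sum_iu_i,\qquad z_0=0,\qquad z_n=m_2v,\qquad w_j=z_j-z_{j-1}.$$

Both sum conditions in (2) hold by construction. The equations for $Y_1$ give $\|v\|=1$ and $u_i\cdot v=(y_1)_i=\|u_i\|^2$.

We have $u_i\cdot z_j=G_{i,j}$ for $j<n$. The same holds for $j=n$, because $Y_{12}e=m_2y_1$. Thus $u_i\cdot w_j=(Y_{12})_{i,j}$ for all $i,j$. In particular $u_i\cdot w_i=0$, and $w_j\cdot v=(Y_{12}^{\mathrm T}e)_j/m_1=(y_2)_j$.

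For $j<n$, the equations for $T$ say that $\|w_j\|^2=(y_2)_j$. For $j=n$ this follows from

$$T_{n-1,n-1}=\|m_2v-w_n\|^2=m_2^2-2m_2(y_2)_n+\|w_n\|^2 .$$

So (2) holds.

Finally, the average of $Z$ over all partitions has rank $2n-1$, see [13, section 5.1]. Its Gram vectors span the same space as the $2n-1$ vectors $u_1,\dots,u_n,z_1,\dots,z_{n-1}$. The latter are therefore independent, and every block is positive definite. □

For $t=1$ we recover the order $2n-1$ of [13]. The choice $t=2$ gives $\lceil3n/2\rceil$, and $t=n-2$ gives $n+2$. The equivalence survives the addition of any constraints on $Y_1$, $Y_{12}$ and $y_2$. In particular, the same orders suffice for $SDP_2$, and for the stronger relaxation with $Y_1\ge0$ and $Y_{12}\ge0$.

### 3.2 More parts

For a general matrix $B$ the pattern need not be bipartite. We create sparsity by diagonalizing the objective. The result covers graph partition [17], the min-cut problem with $k$ parts [12] and the partition model for bandwidth [14], in each case without sign constraints.

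**Theorem 4** *Let $k\ge3$, $B\in\mathcal S_k$ and $1\le t\le n$. Relaxation (1) is equivalent to a program with $t$ blocks of order at most*

$$\lfloor k/2\rfloor\,n+(\lceil k/2\rceil-1)\lceil n/t\rceil+1 .$$

*For $t=n$ this equals $\lfloor k/2\rfloor n+\lceil k/2\rceil$.*

*Proof* Eliminate the vectors $u_i^k$ by Theorem 1. Up to an affine function of the products $u_i^a\cdot v$, the objective keeps its form, with some $B'\in\mathcal S_{k-1}$ in place of $B$. Write $B'=\sum_c\lambda_cg_cg_c^{\mathrm T}$ with an orthonormal basis $g_1,\dots,g_{k-1}$. Make the invertible substitution $\tilde u_i^c=\sum_{a<k}(g_c)_au_i^a$.

The objective now involves only products $\tilde u_i^c\cdot\tilde u_j^c$ and $\tilde u_i^c\cdot v$. The sum conditions become $\|\sum_i\tilde u_i^c-\mu_cv\|^2=0$, where $\mu_c=\sum_{a<k}(g_c)_am_a$, and they involve the same products. Every other constraint concerns only $v$ and the vectors of a single vertex.

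Let $h=\lfloor k/2\rfloor$, and split the vertices into sets $V_1,\dots,V_t$ of size at most $\lceil n/t\rceil$. Put

$$W_l=\{v\}\cup\{\tilde u_i^c:c\le h,\ i\in V_l\cup\dots\cup V_t\}\cup\{\tilde u_i^c:c>h,\ i\in V_1\cup\dots\cup V_l\}.$$

Then $W_1$ contains all vectors with $c\le h$, and $W_t$ contains all vectors with $c>h$. Also, $W_l$ contains all vectors of the vertices in $V_l$. So each product occurring in the program lies within some $W_l$. Each vector belongs to consecutive sets, and Theorem 2 applies.

A vertex outside $V_l$ contributes at most $h$ vectors to $W_l$, since $k-1-h\le h$. A vertex in $V_l$ contributes $k-1=h+\lceil k/2\rceil-1$. This gives the stated order. □

## 4 Bounds based on a few blocks of order n

We return to (MC). To reach order $n+O(1)$, Theorem 3 needs a number of blocks proportional to $n$. We now show that far fewer blocks suffice if a small error is accepted.

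Let $\mathcal L$ be the affine space of triples $(Y_1,Y_2,C)\in\mathcal S_n^3$ that satisfy, with $y_a=\operatorname{diag}(Y_a)$,

$$e^{\mathrm T}y_a=m_a,\quad Y_ae=m_ay_a\quad(a=1,2),\qquad \operatorname{diag}(C)=0,\qquad 2Ce=m_2y_1+m_1y_2. \tag{4}$$

For $(\alpha,\beta)=(\cos\theta,\sin\theta)$ put

$$M(\theta)=\alpha^2Y_1+2\alpha\beta C+\beta^2Y_2,\qquad y(\theta)=\alpha y_1+\beta y_2 .$$

Every solution of (2) satisfies (4). It also satisfies

$$\begin{pmatrix}M(\theta)&y(\theta)\\ y(\theta)^{\mathrm T}&1\end{pmatrix}\succeq0, \tag{5}$$

since this is the Gram matrix of the vectors $\alpha u_i+\beta w_i$ and $v$. On $\mathcal L$, the matrix in (5) has the null vector $(e^{\mathrm T},-\alpha m_1-\beta m_2)^{\mathrm T}$. Its first row and column may thus be deleted, and (5) is a block of order $n$.

For the converse we use a theorem of Calderón.

**Theorem 5 ([2])** *A nonnegative biquadratic form on $\mathbf R^2\times\mathbf R^n$ is a sum of squares of bilinear forms.*

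**Lemma 6** *If a triple in $\mathcal L$ has $M(\theta)\succeq0$ for all $\theta$, then it comes from a solution of (2).*

*Proof* Apply Theorem 5 to $x^{\mathrm T}(\alpha^2Y_1+2\alpha\beta C+\beta^2Y_2)x$. We obtain vectors $u_i,w_i$ such that this form equals $\|\sum_ix_i(\alpha u_i+\beta w_i)\|^2$. Comparing coefficients gives

$$Y_1=(u_i\cdot u_j),\qquad Y_2=(w_i\cdot w_j),\qquad 2C=(u_i\cdot w_j+u_j\cdot w_i).$$

By (4), $\sum_iu_i/m_1$ and $\sum_iw_i/m_2$ are unit vectors with inner product $e^{\mathrm T}Ce/(m_1m_2)=1$. They are therefore the same vector $v$. The remaining conditions in (2) can now be read off from (4). □

Let $(P_t)$ be the problem of minimizing $\langle A,C\rangle$ over $\mathcal L$ subject to (5) at the angles $\theta_l=\pi/4+l\pi/t$, $l=1,\dots,t$. We measure its error against the average cut value over all partitions,

$$\mathrm{AVE}=\frac{m_1m_2}{n(n-1)}\,e^{\mathrm T}Ae\ \ge\ \mathrm{OPT}_1 .$$

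**Theorem 7** *For $n\ge5$ and $t\ge3$,*

$$0\le \mathrm{OPT}_1-\mathrm{OPT}(P_t)\le\frac{9n}{m_{\min}\,t^2}\,(\mathrm{AVE}-\mathrm{OPT}_1).$$

*Proof* The first inequality is clear. For the second we take a feasible triple of $(P_t)$, correct $Y_1$ and $Y_2$, and move toward the barycenter. Write

$$M(\theta)-y(\theta)y(\theta)^{\mathrm T}=M_0+\cos(2\theta)M_1+\sin(2\theta)M_2 .$$

Here $M_0=\frac12\sum_{a=1}^2(Y_a-y_ay_a^{\mathrm T})$, so $M_0e=0$ and $(M_0)_{i,i}\le1/4$. The points $(\cos2\theta_l,\sin2\theta_l)$ span a regular $t$-gon, which contains the disc of radius $\cos(\pi/t)$ about the origin. By convexity, $M_0\succeq0$ and

$$M(\theta)+\gamma M_0\succeq0\quad\text{for all }\theta,\qquad\text{where }\gamma=\sec(\pi/t)-1. \tag{6}$$

We have $\gamma\le9/t^2$, because $(\sec x-1)/x^2$ increases on $(0,\pi/3]$.

Let $\Delta$ be the diagonal matrix with

$$\Delta_{i,i}=\frac n{n-2}\Big((M_0)_{i,i}-\frac{\operatorname{tr}M_0}{n(n-1)}\Big)\le\frac{n}{4(n-2)} .$$

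Then $(\Pi\Delta\Pi)_{i,i}=(1-2/n)\Delta_{i,i}+\operatorname{tr}\Delta/n^2=(M_0)_{i,i}$. Hence $R=M_0-\Pi\Delta\Pi$ has zero diagonal and zero row sums, and $(Y_1+\gamma R,\,Y_2+\gamma R,\,C)$ lies in $\mathcal L$. By (6), the matrix $M'(\theta)$ of this corrected triple satisfies

$$M'(\theta)=M(\theta)+\gamma R\succeq-\frac{\gamma n}{4(n-2)}\,\Pi. \tag{7}$$

Next take a uniformly random partition. Let $\varphi_i$ equal $\alpha$, $\beta$ or $0$ according as $i$ lies in $S_1$, $S_2$ or $S_3$. The barycenter of the triples of all partitions has $\hat M(\theta)=\mathbb E\,\varphi\varphi^{\mathrm T}$. Since $e^{\mathrm T}\varphi$ is constant, symmetry shows that $\varphi$ has covariance matrix $\frac n{n-1}\operatorname{Var}(\varphi_1)\Pi$. Moreover,

$$\operatorname{Var}(\varphi_1)\ge\frac{m_{\min}}n\min_c\big((\alpha-c)^2+(\beta-c)^2+c^2\big)=\frac{m_{\min}}n\Big(1-\frac{(\alpha+\beta)^2}3\Big)\ge\frac{m_{\min}}{3n}.$$

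Thus $\hat M(\theta)\succeq\frac{m_{\min}}{3(n-1)}\Pi$.

Put $\lambda=\gamma n/m_{\min}$. For $n\ge5$ we have $3(n-1)\le4(n-2)$, so (7) gives $M'(\theta)+\lambda\hat M(\theta)\succeq0$ for all $\theta$. Lemma 6 therefore applies to the convex combination of the corrected triple and the barycenter in the ratio $1:\lambda$. It yields

$$(1+\lambda)\,\mathrm{OPT}_1\le\langle A,C\rangle+\lambda\,\mathrm{AVE},$$

and the claim follows. □

When all three parts have size proportional to $n$, a relative error $\varepsilon$ in this sense requires only $O(\varepsilon^{-1/2})$ blocks, independently of $n$.

## 5 The smallest possible order

Fix $m$. A *formulation* of a bound consists of affine maps $L_b:\mathbf R^N\to\mathcal S_{r_b}$, $b=1,\dots,t$, and $\Phi:\mathbf R^N\to\mathcal S_n$, all independent of $A$, such that

$$\inf\{\langle A,\Phi(\xi)\rangle:\ L_b(\xi)\succeq0,\ b=1,\dots,t\}$$

equals the bound for every weight matrix $A$. The numbers $N$ and $t$ are arbitrary. Linear equations are assumed to be eliminated, and linear inequalities count as blocks of order one. The programs (1), $SDP_1$ and $(F_t)$ are all formulations of $\mathrm{OPT}_1$.

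**Theorem 8** *Let $n\ge6$.*

1. *For every $m$, each formulation of $\mathrm{OPT}_1$ has a block of order at least $n-5$. For even $n$ it has a block of order at least $n-4$.*
2. *If $m_1\ne m_2$ and $m_1,m_2\ge2$, each formulation of $\mathrm{OPT}_1$ satisfies $\sum_br_b\ge2n-4$.*
3. *If $m_1=m_2\ge3$, each formulation of the $DNN$ bound has a block of order at least $n-m_3-4$.*

By part 1, the order $n+2$ in Theorem 3 is within seven of the best possible. Under the assumptions of part 2, a single block can improve on the order $2n-1$ by at most three, so a substantial reduction requires several blocks.

We defer the proof to section 8 and give here its geometric ingredient. Let $K(m)$ be the compact convex set of all matrices $C$ arising from (2), where we now also allow $m_3=0$. For even $n$, fix $s\in\{\pm1\}^n$ with $e^{\mathrm T}s=0$, and let

$$\mathcal E_n=\{D\in\mathcal S_n^+:\ \operatorname{diag}(D)=e,\ De=Ds=0\}.$$

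A *section* of a convex set is a nonempty intersection of it with an affine subspace. The next proof diagonalizes the objective in the same way as the eigenvalue bound of Helmberg et al. [10].

**Lemma 9** *Let $n$ be even with $n\geq4$, and let $m_1,m_2\ge1$ and $m_3\ge0$. Then $K(m)$ has a section affinely isomorphic to $\mathcal E_n$.*

*Proof* Put $\sigma_a=\sqrt{p_a(1-p_a)}$ and $\kappa=p_1p_2/(\sigma_1\sigma_2)\in(0,1]$. For a solution of (2), define vectors $a_i,b_i$ by

$$u_i=p_1v+\sigma_1(a_i+b_i),\qquad w_i=p_2v+\sigma_2(a_i-b_i). \tag{8}$$

From (2) we get $\sum_ia_i=\sum_ib_i=0$ and

$$\sum_i\|a_i\pm b_i\|^2=n,\qquad\sum_i(a_i+b_i)\cdot(a_i-b_i)=-n\kappa .$$

Hence $\sum_i\|a_i\|^2=n(1-\kappa)/2$. Expanding (8) gives

$$C_{i,j}=p_1p_2+\ell_i+\ell_j+\sigma_1\sigma_2(a_i\cdot a_j-b_i\cdot b_j), \tag{9}$$

where $2\ell_i=v\cdot\big(p_2\sigma_1(a_i+b_i)+p_1\sigma_2(a_i-b_i)\big)$ and $\sum_i\ell_i=0$. By the Cauchy–Schwarz inequality,

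$$s^{\mathrm T}Cs=\sigma_1\sigma_2\Big(\Big\|\sum_is_ia_i\Big\|^2-\Big\|\sum_is_ib_i\Big\|^2\Big)\le\sigma_1\sigma_2\,n^2\,\frac{1-\kappa}2. \tag{10}$$

We define the section by equality in (10) and by $Ce=np_1p_2e$. The first condition forces $\sum_is_ib_i=0$ and $a_i=s_ia$ for one vector $a$ with $\|a\|^2=(1-\kappa)/2$. The second forces $\ell_i=0$ for all $i$. Now $C_{i,i}=0$ in (9) gives $\|b_i\|^2=(1+\kappa)/2$. Therefore

$$C=p_1p_2J+\frac{\sigma_1\sigma_2}2\big((1-\kappa)ss^{\mathrm T}-(1+\kappa)D\big)\qquad\text{with }D\in\mathcal E_n. \tag{11}$$

Conversely, let $D\in\mathcal E_n$, and take vectors $b_i$ with Gram matrix $\frac{1+\kappa}2D$. Choose $v$ and $a$ orthogonal to each other and to all $b_i$, with $\|v\|=1$ and $\|a\|^2=(1-\kappa)/2$. With $a_i=s_ia$, the vectors (8) satisfy (2). They give the matrix (11), which lies in the section. □

## 6 Symmetry reduction

Suppose now that $m_1=m_2$. Then the error in Theorem 7 vanishes for even $t$, and two angles already suffice.

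**Proposition 10** *Let $m_1=m_2$. Then $\mathrm{OPT}(P_t)=\mathrm{OPT}_1$ for every even $t$. The $DNN$ bound has a formulation with two blocks of order $n$ and linear constraints.*

*Proof* Take a feasible triple of $(P_t)$ and let $Y=(Y_1+Y_2)/2$. Modulo $\pi$, the angles include $\pi/4$ and $3\pi/4$, so $Y\pm C\succeq0$. The triple $(Y,Y,C)$ lies in $\mathcal L$ and has $M(\theta)=Y+\sin(2\theta)C\succeq0$. Lemma 6 gives the first claim.

The relaxation $DNN$ is invariant under exchanging the first two parts. By averaging we may assume $Y_1=Y_2$ and $Y_{12}=C$. In the coordinates $(u_i\pm w_i)/\sqrt2$, the condition $Z\succeq0$ then splits into (5) at $\pi/4$ and at $3\pi/4$. □

The second claim is the usual symmetry reduction, see [3] and [13, section 6]. What is new is that little more can be gained. By Theorem 8, for $m_1=m_2\ge3$ the least possible order for $DNN$ lies between $n-m_3-4$ and $n$. These limits agree asymptotically when $m_3=o(n)$, which is the case of interest for separators.

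## 7 Conclusion

For every $m$, the least block order in a formulation of the Wolkowicz–Zhao bound for (MC) is $n+O(1)$, about half the order in [13]. Table 1 collects the results.

**Table 1** Programs for the bound $\mathrm{OPT}_1$

| program | blocks | largest order | value |
|---|---|---|---|
| $SDP_1$, projected [13] | 1 | $2n-1$ | exact |
| $(F_2)$ | 2 | $\lceil3n/2\rceil$ | exact |
| $(F_{n-2})$ | $n-2$ | $n+2$ | exact |
| $(P_t)$ | $t$ | $n$ | error as in Theorem 7 |
| any formulation | any number | at least $n-5$ | exact |

Smaller blocks come at the price of a larger number of blocks, and we make no claim about running times. We do not know whether the order for $DNN$ can be halved when $m_1\ne m_2$, nor whether the coefficient $\lfloor k/2\rfloor$ in Theorem 4 is optimal for $k\ge4$.

## 8 Proof of Theorem 8

Given block orders $r_1,\dots,r_t$, let

$$\mathcal C=\mathcal S^+_{r_1}\times\dots\times\mathcal S^+_{r_t}\times\mathbf R_+ .$$

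A matrix *factors* if its entries have the form $\langle P_i,Q_j\rangle$ with $P_i,Q_j\in\mathcal C$. A compact convex set $K$ is *factorable* if the matrix $(f_j(x_i))$ factors for every finite family of points $x_i\in K$ and affine functions $f_j$ that are nonnegative on $K$.

Let $K^+(m)\subseteq K(m)$ be the set of matrices $C$ arising from $DNN$. The next lemma adapts the factorization theorem of [7] and the semicontinuity of positive semidefinite rank [5].

**Lemma 11**

(a) *A limit of matrices of fixed size that factor also factors.*

(b) *Affine images and sections of a factorable set are factorable.*

(c) *If $\mathrm{OPT}_1$ has a formulation with block orders $r_1,\dots,r_t$, then $K(m)$ is factorable. The same holds for the $DNN$ bound and $K^+(m)$.*

*Proof* (a) View the factors as block diagonal matrices, and put $S=\sum_iP_i$. Replace $P_i$ by $(S^\dagger)^{1/2}P_i(S^\dagger)^{1/2}$ and $Q_j$ by $S^{1/2}Q_jS^{1/2}$, where $S^\dagger$ is the pseudoinverse. The inner products do not change. Now $P_i\preceq I$, and $\operatorname{tr}Q_j$ is the $j$th column sum of the matrix. Along a convergent sequence of matrices these factors are bounded, so a subsequence of them converges.

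(b) The claim on images is immediate. Let $K'=\{x\in K:g(x)=0\}$ be a section, with $g$ an affine map, and let $f\ge0$ on $K'$. Since $K$ is compact, the minimax theorem gives

$$\sup_\eta\,\min_{K}\,(f+\eta^{\mathrm T}g)=\min_{K'}f\ge0 .$$

So for each $\varepsilon>0$, some function $f+\eta^{\mathrm T}g+\varepsilon$ is nonnegative on $K$. It equals $f+\varepsilon$ on $K'$. Let $\varepsilon\to0$ and use (a).

(c) Let $K$ be the set in question and $\mathcal F$ the feasible region of the formulation. We may assume that $\Phi$ has zero diagonal, and we work in the space of such matrices.

We first show that $K$ lies in the closure of $\Phi(\mathcal F)$. Every $C\in K$ is a limit of matrices $\Phi(\xi_\nu)+N_\nu$ with $\xi_\nu\in\mathcal F$ and $N_\nu\ge0$. Otherwise a separating hyperplane would give a weight matrix $A$ for which the value of the formulation exceeds $\langle A,C\rangle$. Next, $\langle J,\cdot\rangle$ equals $m_1m_2$ on $K$. The choice $A=J-I$ therefore shows that $\langle J,\Phi(\xi_\nu)\rangle\ge\langle J,C\rangle$. Hence $N_\nu\to0$.

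Now let $f$ be affine and nonnegative on $K$. After adding a multiple of $\langle J,C\rangle-m_1m_2$, which vanishes on $K$, we have $f(C)=\langle A,C\rangle-c$ with a weight matrix $A$. Thus $f\circ\Phi\ge0$ on $\mathcal F$.

Restrict $\xi$ to the affine hull of $\mathcal F$, and compress each $L_b$ to its range at a relative interior point of $\mathcal F$. This describes $\mathcal F$ by a strictly feasible system. Strong duality gives $Q\in\mathcal C$ with

$$f(\Phi(\xi))=\big\langle(L_1(\xi),\dots,L_t(\xi),1),\,Q\big\rangle\qquad\text{for all }\xi\in\mathcal F .$$

So all matrices $(f_j(\Phi(\xi_i)))$ formed from such functions factor, and (a) completes the proof. □

The following lemma is due to Averkov [1]. We include his argument in the form that we need.

**Lemma 12** *Let $d\ge2$. If every finite matrix $((h_i^{\mathrm T}g_j)^2)$ with $h_i,g_j\in\mathbf R^d$ factors, then $\max_br_b\ge d$.*

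*Proof* Suppose that all components of $\mathcal C$ have order at most $r=d-1$. For $i=1,\dots,\nu$ let $h_i=(1,i,\dots,i^r)^{\mathrm T}$. For each $r$-subset $H$ of $\{1,\dots,\nu\}$, let $g_H$ be the coefficient vector of $\prod_{j\in H}(x-j)$. The corresponding factors satisfy $\langle P_i,Q_H\rangle=0$ exactly when $i\in H$.

For a set $H$ of indices, let $U_b(H)$ be the sum of the ranges of the $b$th components of the $P_i$ with $i\in H$. Color each $r$-subset $H$ by the tuple $(\dim U_b(H))_b$. For large $\nu$, Ramsey's theorem gives an $(r+1)$-set $W$ whose $r$-subsets all have the same color.

Since $\dim U_b(W)\le r$, for each $b$ some $r$-subset $H\subset W$ has $U_b(H)=U_b(W)$. As the colors agree, all $r$-subsets have this property. Take $i\in W$ and $H=W\setminus\{i\}$. The $b$th component of $Q_H$ vanishes on $U_b(H)=U_b(W)$ for every $b$. Thus $\langle P_i,Q_H\rangle=0$, a contradiction. □

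We obtain the matrices of Lemma 12 as limits, by bending a planar configuration into a third dimension.

**Lemma 13** *If $n\ge6$ is even and $\mathcal E_n$ is factorable, then $\max_br_b\ge n-4$.*

*Proof* The signs of $s$ split the indices into two halves. The set $\mathcal E_n$ consists of the Gram matrices of unit vectors that sum to zero on each half. On each half, let the unit vectors $c_i\in\mathbf R^2$ form a regular $(n/2)$-gon. Let $V$ be a subspace of dimension $n-4$ of

$$\Big\{g\in\mathbf R^n:\ e^{\mathrm T}g=s^{\mathrm T}g=0,\ \sum_ig_ic_i=0\Big\}.$$

Fix $h\in V$. On each half consider the equation

$$\sum_i\sqrt{1-\tau h_i^2}\;c_i(\tau)=0$$

for planar unit vectors $c_i(\tau)$. It holds at $\tau=0$ with $c_i(0)=c_i$. There its derivative with respect to the angles has rank two, because $n/2\ge3$. The implicit function theorem gives solutions $c_i(\tau)=c_i+O(\tau)$.

For small $\tau>0$, the vectors

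$$d_i=\Big(\sqrt{1-\tau h_i^2}\;c_i(\tau),\ \sqrt\tau\,h_i\Big)\in\mathbf R^3$$

have unit length. They sum to zero on each half, since $e^{\mathrm T}h=s^{\mathrm T}h=0$. So their Gram matrix $D_h(\tau)$ lies in $\mathcal E_n$. For $g\in V$, the linear function $D\mapsto g^{\mathrm T}Dg/\tau$ is nonnegative on $\mathcal E_n$, and

$$\frac1\tau\,g^{\mathrm T}D_h(\tau)\,g=\frac1\tau\Big\|\sum_ig_id_i\Big\|^2=(h^{\mathrm T}g)^2+O(\tau).$$

Let $\tau\to0$. By Lemma 11(a), every finite matrix with entries $(h^{\mathrm T}g)^2$, where $h,g\in V$, factors. Lemma 12 now applies with $d=n-4$. □

We now prove the three parts of the theorem. In each case Lemma 11(c) shows that $K(m)$, respectively $K^+(m)$, is factorable.

*Part 1.* For even $n$, combine Lemmas 9, 11(b) and 13. For odd $n$, consider the section $(Ce)_n=0$. By (3) and (4), this equation holds exactly when $u_n=w_n=0$. The section is thus a copy of $K(m_1,m_2,m_3-1)$ on $n-1$ vertices. The same lemmas give a block of order at least $n-5$.

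*Part 2.* We may assume $m_1>m_2\ge2$. Consider the section $2(Ce)_n=m_1$. By (3) and (4), on this section $u_n=0$ and $w_n=v$. For $i<n$, the numbers

$$u_i\cdot v=2C_{i,n},\qquad w_i\cdot v=\frac{2(Ce)_i-2m_2C_{i,n}}{m_1},\qquad 1-u_i\cdot v-w_i\cdot v$$

are then affine functions of $C$. They form a nonnegative $(n-1)\times3$ matrix with row sums $1$ and column sums $m_1$, $m_2-1$, $m_3$. The vertices of this transportation polytope correspond to partitions, so the whole polytope is an affine image of the section. It is therefore factorable. Its dimension is $d=2(n-2)$, since all prescribed sums are positive.

We finish with the flag argument of [8]. Take faces $F_0\subset\dots\subset F_d$ with $\dim F_j=j$, and a point $x_j$ in the relative interior of each $F_j$. Let $f_0=1$. For $j\ge1$, let $f_j$ be an affine function that is nonnegative on the polytope and vanishes there exactly on $F_{j-1}$. The factors satisfy $\langle P_i,Q_j\rangle=0$ for $i<j$, and $\langle P_j,Q_j\rangle>0$. So the ranks of the block diagonal matrices $P_0+\dots+P_j$ are positive and strictly increasing. Hence $1+\sum_br_b\ge d+1$, that is, $\sum_br_b\ge2n-4$.

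*Part 3.* Require the last $m_3$ row sums of $C$ to vanish. This section of $K(m)$ is a copy of $K(m_1,m_1,0)$. Within it, take the section of Lemma 9. Here $\kappa=1$, and every point of the section is realized by

$$u_i=\tfrac12(v+b_i),\quad w_i=\tfrac12(v-b_i)\quad(i\le2m_1),\qquad u_i=w_i=0\quad(i>2m_1),$$

with unit vectors $b_i$ orthogonal to $v$. The vectors $v-u_i-w_i$ of the third part equal $0$ or $v$. All inner products among these vectors are nonnegative, so the section is also a section of $K^+(m)$. Lemmas 11(b) and 13 give a block of order at least $2m_1-4=n-m_3-4$. □

## References

1. Averkov, G.: Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. SIAM J. Appl. Algebra Geom., 3, 128–151 (2019)
2. Calderón, A.P.: A note on biquadratic forms. Linear Algebra Appl., 7, 175–177 (1973)
3. De Klerk, E., Pasechnik, D.V., Sotirov, R., Dobre, C.: On semidefinite programming relaxations of maximum k-section. Math. Program., 136, 253–278 (2012)
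4. Fawzi, H.: On representing the positive semidefinite cone using the second-order cone. Math. Program., 175, 109–118 (2019)
5. Fawzi, H., Gouveia, J., Parrilo, P.A., Robinson, R.Z., Thomas, R.R.: Positive semidefinite rank. Math. Program., 153, 133–177 (2015)
6. Fukuda, M., Kojima, M., Murota, K., Nakata, K.: Exploiting sparsity in semidefinite programming via matrix completion I: General framework. SIAM J. Optim., 11, 647–674 (2001)
7. Gouveia, J., Parrilo, P.A., Thomas, R.R.: Lifts of convex sets and cone factorizations. Math. Oper. Res., 38, 248–264 (2013)
8. Gouveia, J., Robinson, R.Z., Thomas, R.R.: Polytopes of minimum positive semidefinite rank. Discrete Comput. Geom., 50, 679–699 (2013)
9. Grone, R., Johnson, C.R., Sá, E.M., Wolkowicz, H.: Positive definite completions of partial Hermitian matrices. Linear Algebra Appl., 58, 109–124 (1984)
10. Helmberg, C., Mohar, B., Poljak, S., Rendl, F.: A spectral approach to bandwidth and separator problems in graphs. Linear and Multilinear Algebra, 39, 73–90 (1995)
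11. Li, X., Pong, T.K., Sun, H., Wolkowicz, H.: A strictly contractive Peaceman–Rachford splitting method for the doubly nonnegative relaxation of the minimum cut problem. Comput. Optim. Appl., 78, 853–891 (2021)
12. Pong, T.K., Sun, H., Wang, N., Wolkowicz, H.: Eigenvalue, quadratic programming, and semidefinite programming relaxations for a cut minimization problem. Comput. Optim. Appl., 63, 333–364 (2016)
13. Rendl, F., Sotirov, R.: The min-cut and vertex separator problem. Comput. Optim. Appl., 69, 159–187 (2018)
14. Rendl, F., Sotirov, R., Truden, C.: Lower bounds for the bandwidth problem. arXiv:1904.06715 (2019)
15. Sotirov, R.: Graph bisection revisited. Ann. Oper. Res., 265, 143–154 (2018)
16. Tang, T., Toh, K.-C.: Exploring chordal sparsity in semidefinite programming with sparse plus low-rank data matrices. arXiv:2410.23849 (2024)
17. Wolkowicz, H., Zhao, Q.: Semidefinite programming relaxations for the graph partitioning problem. Discrete Appl. Math., 96/97, 461–479 (1999)
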